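# A SHORT PROOF OF STATIONARITY FOR OUTER LINEARIZATION UNDER CONCAVITY

Claude

*Autonomous unpublished manuscript*

**Abstract**

Repeatedly replacing the concave functions of a nonlinear program by their tangents is an old technique [8], [6], now usually called the convex–concave procedure [12]. Humes [2, Theorem 2.3] studied it for continuously differentiable programs with compact feasible level sets, having either a concave objective and convex constraints or the reverse. He showed that the cluster points of the iterates are Kuhn–Tucker stationary, provided that the subproblems have bounded multipliers.

We prove this theorem by passing to the limit in a single inequality: the Lagrangian of each subproblem is everywhere at least the limiting objective value. Complementarity and stationarity both follow from the limit inequality. The proof treats the two cases together. It needs no limit of the successor iterates and no limiting subproblem, and a closed level set suffices in place of compact ones.

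## 1. Introduction

Let $X^o\subset\mathbf R^n$ be non-empty and open, and let $f:X^o\to\mathbf R$ and $g:X^o\to\mathbf R^m$ be continuously differentiable. We consider

$$(MP)\qquad \min\{f(x)\mid x\in X\},\qquad X=\{x\in X^o\mid g(x)\le 0\}.$$

We call $(x,M)$ a *Kuhn–Tucker pair*, and $x$ a *Kuhn–Tucker stationary point*, if

$$x\in X,\qquad M\ge0,\qquad \langle M,g(x)\rangle=0,\qquad \nabla f(x)+\sum_i M_i\nabla g_i(x)=0 .$$

Throughout, each of $f,g_1,\dots,g_m$ is either convex or concave. This includes the two cases of [2]:

(f) concave objective and convex constraints;

(g) convex objective and concave constraints.

Convexity of a function $h$ is used only in the form $h(y)\ge h(z)+\langle\nabla h(z),y-z\rangle$ for all $y,z\in X^o$, and concavity in the reverse form.

For $h\in\{f,g_1,\dots,g_m\}$ and $y,z\in X^o$, put

$$h(y|z)=\begin{cases}h(y)&\text{if $h$ is convex},\\ h(z)+\langle\nabla h(z),y-z\rangle&\text{if $h$ is concave}.\end{cases}$$

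A concave function lies below its tangents, and $\nabla h$ is continuous. Therefore:

(a) $h(\cdot|z)$ is convex, and $h(\cdot|z)\ge h$;

(b) $h(\cdot|z)$ and $h$ have the same value and the same gradient at $z$;

(c) $h(y|\cdot)$ is continuous.

The subproblem at $x^k\in X$ is

$$(MPL)_k\qquad \min\{f(y|x^k)\mid y\in X^o,\ g(y|x^k)\le0\}.$$

In cases (f) and (g), this is the problem denoted in [2] by $(MPL)^f_k$ and $(MPL)^g_k$, respectively. A *multiplier* at a solution $x^{k+1}$ is a vector $M^k\ge0$ for which the Lagrangian

$$L_k(y)=f(y|x^k)+\langle M^k,g(y|x^k)\rangle$$

satisfies

$$\nabla L_k(x^{k+1})=0,\qquad \langle M^k,g(x^{k+1}|x^k)\rangle=0. \tag{1}$$

The theorem takes the solutions and multipliers as given. For completeness, we check that they exist under the hypotheses of [2].

**Definition 1.1)** Condition (CA) says that $\{x\in X\mid f(x)\le\alpha\}$ is compact for each real $\alpha$. ■

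**Lemma 1.2)** If (CA) holds and $x^k\in X$, then $(MPL)_k$ has a solution.

**Proof:** The set $\{y\in X^o\mid g(y|x^k)\le0,\ f(y|x^k)\le f(x^k)\}$ contains $x^k$, by (b). By (a) and continuity, it is a closed subset of the compact set $\{x\in X\mid f(x)\le f(x^k)\}$. So $f(\cdot|x^k)$ attains its minimum there. ■

By the Kuhn–Tucker theorem [4], a minimizer of a differentiable program on an open set has a multiplier whenever a constraint qualification holds at it. Affine constraints always qualify, which settles case (g). In case (f), a qualification is among the hypotheses of [2].

## 2. Outer linearization method

**Method 2.1)** Start from $x^1\in X$. For $k=1,2,\dots$, take any solution $x^{k+1}$ of $(MPL)_k$, with a multiplier $M^k$. Stop if the optimal value equals $f(x^k)$. ■

As in [2, Theorem 2.3], we are concerned with a run that does not stop. In this section, $\{(x^k,M^k)\}$ is an infinite sequence produced by the method, and we assume that

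$$S=\{x\in X\mid f(x)\le f(x^1)\}\quad\text{is closed in }\mathbf R^n .$$

This holds under (CA), and also whenever $X^o=\mathbf R^n$.

**Fact 2.2)** If $\bar x$ is a cluster point of $\{x^k\}$, then $\bar x\in X$ and $f(x^k)\ge f(\bar x)$ for all $k$.

**Proof:** If $x^k\in X$, it is feasible for $(MPL)_k$ with value $f(x^k)$, by (b). Then (a) gives

$$g(x^{k+1})\le g(x^{k+1}|x^k)\le0,\qquad f(x^{k+1})\le f(x^{k+1}|x^k)\le f(x^k).$$

By induction, the iterates stay in the closed set $S$ and their values do not increase. Hence $\bar x\in S$ and $f(x^k)\downarrow f(\bar x)$. ■

**Theorem 2.3)** Under the assumptions of this section, every cluster point $(\bar x,\bar M)$ of $\{(x^k,M^k)\}$ is a Kuhn–Tucker pair of $(MP)$. In particular, if $\{M^k\}$ is bounded, the limit of any convergent subsequence of $\{x^k\}$ is a Kuhn–Tucker stationary point.

**Proof:** The function $L_k$ is convex, and its gradient vanishes at $x^{k+1}$. So, by (1), (a) and Fact 2.2, for every $y\in X^o$,

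$$L_k(y)\ \ge\ L_k(x^{k+1})\ =\ f(x^{k+1}|x^k)\ \ge\ f(x^{k+1})\ \ge\ f(\bar x). \tag{2}$$

Fix $y$ and let $(x^k,M^k)\to(\bar x,\bar M)$ along a subsequence. By (c), $L_k(y)$ tends to $L(y)=f(y|\bar x)+\langle\bar M,g(y|\bar x)\rangle$. Since $\bar M\ge0$ and $g(\bar x)\le0$,

$$L(y)\ \ge\ f(\bar x)\ \ge\ f(\bar x)+\langle\bar M,g(\bar x)\rangle\ =\ L(\bar x). \tag{3}$$

Taking $y=\bar x$ in (3) gives $\langle\bar M,g(\bar x)\rangle=0$. Also by (3), $\bar x$ minimizes $L$ on the open set $X^o$. Hence, by (b),

$$0=\nabla L(\bar x)=\nabla f(\bar x)+\sum_i\bar M_i\nabla g_i(\bar x).$$

Finally, if $\{M^k\}$ is bounded, any convergent subsequence of $\{x^k\}$ has a further subsequence along which $M^k$ converges too. ■

The second assertion contains [2, Theorem 2.3], in both cases (f) and (g).

The difficulty in the theorem is that (1) holds at $x^{k+1}$, whereas only $x^k$ is known to approach $\bar x$ along the subsequence. Earlier arguments deal with this in three ways.

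*Taking a second limit point.* Humes [2] uses compactness to make $x^{k+1}$ converge to some $\hat x$. He passes to the limit in the Kuhn–Tucker system of each case, and finds that $\hat x$ is stationary for the problem linearized at $\bar x$. He then returns from $\hat x$ to $\bar x$ through a lemma stated without proof. Written out, this step requires showing that $\hat x$ solves the limiting subproblem, that $\bar x$ solves it too, and that $\bar x$ has a multiplier.

*Forcing the steps to vanish.* Tran Dinh and Diehl [10, Theorem 2(i), (ii)] also assume bounded multipliers. They obtain $x^{k+1}-x^k\to0$ along the subsequence from strong convexity, either of the objective or of a part of a constraint with positive limiting multiplier. Marks and Wright [5] treat convergent sequences of iterates.

*Proving continuity of the feasible sets.* Meyer [6] and Sriperumbudur and Lanckriet [9] rely on continuity properties of point-to-set maps. Lu [3, Theorem 3.4] assumes a Slater point for the limiting subproblem. He approximates its feasible points by means of Robinson's error bound, and then applies the Kuhn–Tucker theorem to it.

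None of these steps occurs above, because $x^{k+1}$ appears at neither end of (2), and $y$ ranges over a set independent of $k$. The only optimality condition used at the limit is that a gradient vanishes at an interior minimum.

The ingredients themselves are known. Passing to the limit in a majorization inequality at a fixed test point is the argument of Razaviyayn, Hong and Luo [7, Theorem 1], whose feasible set does not move. Our proof applies that argument to the Lagrangian. The first step of (2) is the classical sufficiency inequality of convex programming. It is used for such subproblems in [10, Lemma 2], to estimate descent, and in [11, Proposition 2], to bound multipliers. Boob, Deng and Lan [1] also use Lagrangian inequalities to study cluster points, for a proximal method with strongly convex subproblems. The contribution here is the observation that (2) by itself gives Humes's theorem, with no control of the steps and no qualification at $\bar x$.

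The usual Slater bound on multipliers, as in [11], can also be read from (2). In the present smooth setting, this gives a conclusion of Lu's type without an error bound.

**Corollary 2.4)** Under the assumptions of this section, let $x^k\to\bar x$ for $k\in K$. Suppose that some $y\in X^o$ satisfies $g_i(y|\bar x)<0$ for all $i$. Then $\{M^k\}_{k\in K}$ is bounded, and $\bar x$ is a Kuhn–Tucker stationary point.

**Proof:** By (c), there is $\delta>0$ with $g_i(y|x^k)\le-\delta$ for all $i$ and all large $k\in K$. Inequality (2) did not use convergence of the multipliers, and for these $k$ it gives

$$\delta\sum_iM_i^k\le f(y|x^k)-f(\bar x).$$

The right side converges along $K$. So $\{M^k\}_{k\in K}$ is bounded and has a cluster point $\bar M$. Apply Theorem 2.3 to $(\bar x,\bar M)$. ■

In case (f), the hypothesis on $y$ is Slater's condition for $(MP)$.

## 3. An illustrative example

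One variable is enough to show the role of the hypotheses. For a parameter $c\ge0$, take

$$X^o=\mathbf R,\qquad f(x)=(x+c)^4,\qquad g(x)=-x^2,\qquad x^1=1 .$$

This is an instance of case (g), with $X=\mathbf R$, and (CA) holds.

**Fact 3.1)** The method produces $x^k=2^{1-k}$ and $M^k=2^k(2^{-k}+c)^3$. The limit $0$ is a Kuhn–Tucker stationary point if and only if $c=0$.

**Proof:** At a point $z>0$, the linearized constraint is $z^2-2zy\le0$, that is, $y\ge z/2$. Since $f$ is strictly increasing on this half-line, the solution is $z/2$. Condition (1) becomes $4(z/2+c)^3=2zM$, which gives the formulas. The last claim follows from $g(0)=0$ and $f'(0)+Mg'(0)=4c^3$. ■

For $c=0$, the multipliers $4^{-k}$ are bounded and Theorem 2.3 applies. However, $f$ is not strongly convex and the limiting multiplier is zero. Moreover, $g(\cdot|0)\equiv0$, so the limiting subproblem has no Slater point, and its feasible set $\mathbf R$ is not the limit of the sets $[2^{-k},\infty)$. Thus the extra hypotheses quoted from [10] and [3] do not follow from those of Humes.

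For $c>0$, the multipliers diverge and the limit is not stationary. So boundedness cannot simply be dropped in case (g). The gap between $f(x^k)$ and the optimal value of $(MPL)_k$ still tends to zero. Estimates of this gap, such as those of Yurtsever and Sra [13, Corollary 4.4], therefore do not by themselves imply stationarity of the limit.

## 4. Conclusions

Humes's theorem follows from the monotonicity of the method and one lower bound on the subproblem Lagrangians. The same argument identifies the multiplier at the limit and allows convex and concave constraints to be mixed.

Section 2 uses the differentiable functions $h(\cdot|z)$ only through (a), (b) and (c). Its statements and proofs therefore remain valid, with the same assumptions on $S$ and on the multipliers, when each of $f,g_1,\dots,g_m$ is a difference of continuously differentiable convex functions and only the subtracted part is linearized.
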